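# A Restricted-Game Meta-Solver with Worst-Case Optimal Linear Convergence in Rank-$d$ Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-Space Response Oracles (PSRO) solve a zero-sum game by repeatedly adding a best response to a mixture of the strategies found so far. Recent work argues that choosing this mixture from the restricted payoff matrix alone is inherently inefficient, and uses full-game information instead. We determine the worst-case value of that information at high accuracy, for two-player zero-sum games of rank at most $d$ with payoffs in $[-1,1]$. We give a deterministic meta-strategy solver that reads only the exact restricted payoff matrix and knows neither $d$ nor the target accuracy. With exact best responses, it reaches exploitability $\varepsilon$ in $O(d\log(2d/\varepsilon))$ iterations. Conversely, for $d\ge7$, every solver needs $\Omega(d\log(1/\varepsilon))$ iterations on some such game, even if it knows the whole game and may examine any number of candidate responses per iteration. For $d\ge 7$ and $\varepsilon\le1/d$, global information therefore improves the worst case by at most a constant factor. The upper bound tolerates inverse-polynomial errors in the oracle and in the low-rank assumption. In perfect-recall extensive-form games, it is nearly linear in the number of sequences.

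## 1. Introduction

Double oracle (McMahan et al., 2003) and PSRO (Lanctot et al., 2017) are standard methods for games with too many strategies to enumerate. They keep a population of strategies, let a meta-strategy solver (MSS) choose a mixture of it, and add a best response (BR) to that mixture. A BR usually costs a full reinforcement-learning run, so the main design question is which MSS needs the fewest iterations.

Zhang et al. (2026) approach this question by asking what the MSS is allowed to see. They call it *restricted-game-based* (RGB) if it reads only the payoffs among the current population. For each RGB-MSS they construct an $N\times N$ game on which it needs $N-1$ iterations or fails to converge, although a solver tailored to the game needs three. This motivates their Global PSRO, which samples candidate responses and selects one by its effect on Population Exploitability (PE). They prove finite convergence, and an iteration bound on specially constructed games. Two questions remain: how fast can any MSS be guaranteed to converge, and does the best guarantee require global information?

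The number of strategies is too coarse a parameter for these questions, since it is typically exponential in the size of a game tree. We use the rank $d$ of the payoff matrix, which for a game tree is at most the number of sequences. Low rank does not by itself make PSRO fast: with adversarial tie-breaking, double oracle can take exponentially many iterations on small trees (Zhang and Sandholm, 2024). Cutting-plane methods do not directly apply either. They query the center of a region that contains the solution, whereas PSRO can query only the convex hull of its population, which may lie far from that center.

Our solver keeps unnormalized weights on the population. It makes their total grow exponentially while the best payoff against them grows at most linearly. Progress is measured by a log-determinant of the weighted restricted payoff matrix. Each query is chosen so that every possible answer helps. Either the answer certifies that a proposed reweighting is safe, or the answer can itself be exchanged into the weights. Both outcomes raise the objective by a constant.

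Our results are as follows.

- **An RGB-MSS with linear convergence.** With exact restricted payoffs and exact BRs, it reaches exploitability $\varepsilon$ in $O(d\log(2d/\varepsilon))$ iterations, for every initial strategy and tie-breaking rule. The bound persists under sufficiently small oracle error and for approximately low-rank games (Theorem 4.3).
- **A matching lower bound for fully informed solvers.** For $d\ge7$ and $\varepsilon\le1/d$, the optimal worst-case iteration count is $\Theta(d\log(1/\varepsilon))$, with or without global information (Theorem 3.2 and Corollary 4.4).
- **Game trees and exact equilibria.** Changing only the MSS makes exact-oracle PSRO converge in $O(L\log(2L/\varepsilon))$ iterations on perfect-recall zero-sum games with $L$ sequences. On rank-$d$ win–draw–lose games, the population supports an exact equilibrium after $O(d^2\log(2d))$ iterations (Corollary 4.5).

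## 2. Preliminaries

### 2.1 Games

We work with symmetric zero-sum games $\mathcal G$ on a finite strategy set $\Pi$, with payoffs $U(\pi,\pi')=-U(\pi',\pi)\in[-1,1]$. We extend $U$ bilinearly to signed combinations of strategies.

The *rank* of the game is the rank of the matrix $U$. Its *$\eta$-approximate rank* is the smallest rank of a real matrix that differs from $U$ by at most $\eta$ in every entry.

Logarithms are natural. Products, powers and exponentials of vectors are taken coordinatewise.

### 2.2 Restricted Games and Meta-Games

The population $\Pi^r$ is an ordered list that initially contains one strategy $\pi_0$. In each *iteration*, the MSS outputs a mixture $\sigma\in\Delta(\Pi^r)$ and the oracle's response is appended. As in Zhang et al. (2026, Appendix A), the list may contain repeated strategies. The payoffs among its members are known exactly.

An oracle has *error* $\tau$ if its response $\pi$ to $\sigma$ always satisfies
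$$U(\pi,\sigma)\ge\max_{\pi'\in\Pi}U(\pi',\sigma)-\tau .$$
It is *exact* if $\tau=0$. It may choose adversarially among admissible responses.

### 2.3 Exploitability and Population Exploitability

For a nonnegative weight vector $q$ with total weight $|q|$, let
$$f(q)=\max_{\pi\in\Pi}U(\pi,q).$$
The function $f$ is convex and positively homogeneous, and $0\le f(q)\le|q|$. The exploitability of a mixture $\sigma$ is $f(\sigma)$, and
$$\mathcal{PE}(\Pi^r;\mathcal G)=\min_{\sigma\in\Delta(\Pi^r)}f(\sigma).$$
The population supports a Nash equilibrium (NE) exactly when its PE is zero. To *query* $q$ means to output the mixture $q/|q|$.

**Asymmetric games.** A game with payoff matrix $A$, entries in $[-1,1]$ and rank $d$ has the standard symmetrization on pairs of strategies,
$$U\big((x,y),(x',y')\big)=\tfrac12\big(A(x,y')-A(x',y)\big),$$
which has rank at most $2d$. A BR to a mixture of pairs consists of one BR per player to the marginals. The value of $f$ is the average of the two players' gains from deviating, and the restricted matrix of $U$ is determined by that of $A$. Our upper bounds therefore also hold for two-population PSRO, with one oracle call per player in each iteration.

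## 3. Revisiting Global Information

### 3.1 Restricted-Game-Based and Fully Informed PSRO

**Definition 3.1.** An *RGB-MSS* (Zhang et al., 2026) is a function that maps the restricted payoff matrix to a mixture of the population. A *fully informed MSS* may also read the entire matrix $U$.

Let $T_{\rm RGB}(d,\varepsilon)$ be the least $T$ for which some RGB-MSS guarantees $\mathcal{PE}\le\varepsilon$ after $T$ iterations. The guarantee must hold for every game of rank at most $d$, every initial strategy and every exact oracle. Define $T_{\rm full}(d,\varepsilon)$ in the same way for fully informed solvers. Clearly $T_{\rm full}\le T_{\rm RGB}$.

### 3.2 A Limit on Every Meta-Strategy Solver

A fully informed solver knows the equilibrium, but it must still obtain the equilibrium strategies as responses to its own population. Low rank does not remove this obstacle.

**Theorem 3.2 (Lower bound with full information).** Let $d\ge7$, $n=\lfloor(d-4)/3\rfloor$ and $N\ge2$. There is a symmetric zero-sum game on $\{\pi_0,\dots,\pi_{N-1}\}$, with payoffs in $[-1,1]$, rank at most $d$ and a pure NE, such that for every $0\le k\le N-2$:

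1. every BR to every mixture of $\{\pi_0,\dots,\pi_k\}$ belongs to $\{\pi_0,\dots,\pi_{k+1}\}$;
2. $\mathcal{PE}(\{\pi_0,\dots,\pi_k\};\mathcal G)\ge576^{-(k+1)/n}$.

Consequently, for $0<\varepsilon<1$,
$$T_{\rm full}(d,\varepsilon)\ \ge\ \max\Big\{1,\ \frac{n\log(1/\varepsilon)}{\log576}-1\Big\}.$$

The proof is in Appendix A.1. Property 1 covers all mixtures and all BRs at once, so randomization, favorable tie-breaking and unlimited candidate pools do not help. In particular, the bound applies to exact-oracle Global PSRO, whose rounds count as two iterations and advance the largest index by at most two.

## 4. Methods

We now match this bound using restricted-game information only. We call the resulting procedure **Volumetric PSRO**.

### 4.1 Optimization Objective

The solver keeps an *active* sublist $(\pi_1,\dots,\pi_m)$ of the population, with weights $q\in\mathbb R^m_{>0}$ and payoff matrix $M_{ij}=U(\pi_i,\pi_j)$. Initially only $\pi_0$ is active, with weight one. Define
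$$
F(q,y)=\log\det\!\big(I+\operatorname{diag}(q^2e^{y})\,M\big)+\tfrac12\|y\|_2^2,
\qquad
\Psi(q)=\min_{y\in\mathbb R^m}F(q,y).
\tag{1}
$$

Principal minors of a skew-symmetric matrix are nonnegative, and
$$
\det\big(I+\operatorname{diag}(s)M\big)=\sum_{J\subseteq[m]}\det(M_{JJ})\prod_{i\in J}s_i .
\tag{2}
$$
The first term of $F$ is therefore a log-sum-exp function of $y$. It is nonnegative, convex and nondecreasing in each coordinate. Hence the minimizer in (1) is unique and has the form $y=-\ell$, where $\ell\ge0$ is the gradient of the first term at that point.

In a rank-$d$ game, $\Psi(q)\le\frac d2\log(1+|q|^4)$, as we show in Appendix A.4. Linear growth of $\Psi$ thus forces exponential growth of $|q|$. The minimization over $y$ damps strategies that have a large influence on the determinant. This makes the second-order cost of reweighting smaller than the gain from inserting a new strategy.

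### 4.2 Framework

Fix $\alpha=1/50$ and $c=1/500$. At the start of each round, compute $\ell$ and set
$$
s=q^2e^{-\ell},\qquad S=\operatorname{diag}(s),\qquad K=S^{1/2}MS^{1/2},\qquad H=I+K^\top K,
$$
$$
W=S^{1/2}K,\qquad h=\ell e^{-\ell/2},\qquad g=H^{-1}K^\top h .
$$
Write $\langle u,u'\rangle_H=u^\top Hu'$. The matrix $K$ is skew-symmetric and commutes with $H$. Thus, for every $u$,
$$
\langle u,Ku\rangle_H=0,\qquad \|Ku\|_2\le\|u\|_H,\qquad h^\top Ku=\langle g,u\rangle_H .
\tag{3}
$$
A vector $u$ represents the reweighting $q\mapsto q+Wu$, whose first-order effect on $\Psi$ is $2\langle g,u\rangle_H$.

#### 4.2.1 Phase I: Reweighting

Let $\mu\ge0$ be the smallest number for which
$$
v=(I-\mu K)^{-1}g
\tag{4}
$$
satisfies $\|v\|_H\le c$. Such a number exists: $g$ lies in the range of $K$, on which $K$ is invertible, so $v\to0$ as $\mu\to\infty$.

Query $q+Wv$ and let $\pi$ be the response. Set
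$$
r_\pi=\big(U(\pi,\pi_i)\big)_{i\le m},\qquad z=H^{-1}S^{1/2}r_\pi .
$$
If $z=0$, the response earns zero against the query. The query then has exploitability at most $\tau$, and the solver stops, repeating that mixture from then on. Otherwise, the solver tests whether
$$
\langle g,z\rangle_H>c\,\|z\|_H .
\tag{5}
$$
If (5) holds, the round ends with $q'=q+Wv$.

The choice (4) has a game-theoretic meaning. When $\mu>0$, the vector $v$ is an equilibrium of an auxiliary symmetric game with payoff $\langle u,Ku'\rangle_H$ on the cone $\{u:\langle g,u\rangle_H\ge c\|u\|_H\}$. No response satisfying (5) can gain from the reweighting, including responses that the solver has never seen.

#### 4.2.2 Phase II: Exchange

If (5) fails, the solver moves weight onto $\pi$. The signed combination $Wz$ is a ridge-regression imitation of $\pi$ by active strategies. Failure of (5) says that subtracting this imitation costs little in $\Psi$. Set
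$$
w=\alpha/\|z\|_H,\qquad D=w\,(\mathbf 1_\pi-Wz),
$$
where $\mathbf 1_\pi$ is a unit weight on a new active copy of $\pi$.

Query $q+D$ and let $\beta$ be the response. The round ends with
$$
\lambda=\frac1{\max\{1,\,U(\beta,D)\}},\qquad q'=q+\lambda D+\mathbf 1_\beta .
\tag{6}
$$
Both $\pi$ and $\beta$ join the active list as new entries.

If $U(\beta,D)\le1$, the whole exchange is safe. Otherwise, $\beta$ has distinguished $\pi$ from its imitation. The solver then shortens the exchange, and the pair $(\pi,\beta)$ supplies the increase in the determinant.

#### 4.2.3 Convergence Analysis

The analysis rests on two statements about a single round.

**Proposition 4.1 (Growth of the objective).** Whatever strategies the oracle returns, all queried and updated weight vectors are positive on their lists, and every round that does not stop satisfies
$$\Psi(q')\ge\Psi(q)+c^2 .$$

**Proposition 4.2 (Control of exploitability).** With oracle error $\tau$, every round that does not stop satisfies
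$$f(q')\le f(q)+2+\tau|q'| .$$

The proofs are in Appendices A.2 and A.3. Let $q_t$ denote the weights after $t$ rounds. Each round takes at most two iterations.

**Theorem 4.3 (Main theorem).** There is an absolute constant $C$ such that the following holds for every symmetric zero-sum game with payoffs in $[-1,1]$ and every initial strategy. Let $d\ge1$, $0<\varepsilon\le1$ and
$$T=\lceil Cd\log(2d/\varepsilon)\rceil .$$
Suppose that the $(\varepsilon/3T)^2$-approximate rank of the game is at most $d$ and that the oracle has error $\tau$. Then, after $2T$ iterations of Volumetric PSRO,
$$\mathcal{PE}(\Pi^r;\mathcal G)\le\varepsilon+\tau T .$$
The bound is met by the stopping mixture if the solver stops, and otherwise by $q_t/|q_t|$ for a $t\le T$ that maximizes $|q_t|$.

If the rank is at most $d$ and the oracle is exact, then every iterate with $t\ge1$ satisfies
$$
f\big(q_t/|q_t|\big)\le(2t+1)\big(e^{2c^2t/d}-1\big)^{-1/4}.
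\tag{7}
$$

The proof is in Appendix A.4. Together with Theorem 3.2, it gives the worst-case value of global information.

**Corollary 4.4.** For $d\ge7$ and $0<\varepsilon\le1/d$, both $T_{\rm RGB}(d,\varepsilon)$ and $T_{\rm full}(d,\varepsilon)$ are $\Theta(d\log(1/\varepsilon))$, with absolute constants.

This is consistent with the $N-1$ lower bound of Zhang et al. (2026). That bound concerns exact convergence and restricts neither the rank nor the size of the payoff gaps.

**Corollary 4.5.** Consider two-player zero-sum games with payoffs in $[-1,1]$ and an exact oracle.

1. In a perfect-recall extensive-form game in which one player has at most $L$ sequences, Volumetric PSRO reaches exploitability $\varepsilon$ in $O(L\log(2L/\varepsilon))$ iterations.
2. In a game of rank at most $d$ whose payoffs are multiples of $1/B$ for a positive integer $B$, its population supports an exact NE after $O(d^2\log(2dB))$ iterations.

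Both corollaries are proved in Appendix A.5. The first part of Corollary 4.5 addresses a question of Zhang and Sandholm (2024), who asked for a modification of double oracle with a polynomial bound on zero-sum tree-form games. Here the oracle and the population update are unchanged, and the solver never sees the tree.

### 4.3 Algorithm Summary

**Algorithm 1: Volumetric PSRO**

**Input:** an initial strategy $\pi_0$, active with weight $q=(1)$. Repeat:

1. Solve (1), and form $S,K,H,W$ and $g$.
2. *Phase I.* Compute $v$ from (4). Query $q+Wv$ and receive $\pi$.
3. Compute $z=H^{-1}S^{1/2}r_\pi$. If $z=0$, stop.
4. If (5) holds, set $q\leftarrow q+Wv$ and begin the next round.
5. *Phase II.* Compute $D$. Query $q+D$ and receive $\beta$.
6. Update $q$ by (6).

The algorithm is deterministic and uses only payoffs among population members. Its state can be recovered by replaying it on the leading principal submatrices of the restricted payoff matrix. It is therefore an RGB-MSS in the sense of Definition 3.1. The same solver works for all $d$, $\varepsilon$ and $\tau$.

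## 5. Related Work

**Iteration bounds for PSRO.** Anytime PSRO (McAleer et al., 2022) and Global PSRO (Zhang et al., 2026) use full-game responses to guide expansion. Li and Huang (2026) show that interior meta-solvers need only linearly many iterations on the tree-form family of Zhang and Sandholm (2024). They also observe that the bigger-number game from that paper is slow for every meta-solver. Theorem 3.2 uses the same one-step-at-a-time mechanism, sustained for $\Omega(d\log(1/\varepsilon))$ steps within rank $d$. We know of no earlier published MSS with a general iteration bound polynomial in the rank.

**Stronger access to the game.** Sequence-form double oracle (Bošanský et al., 2014) and XDO (McAleer et al., 2021) obtain polynomial iteration bounds by building restricted game trees. Cutting-plane methods solve convex–concave games with a number of queries nearly linear in the dimension, given coordinates and gradient access (Jiang et al., 2020). Cox et al. (2015) solve bilinear problems using oracles that optimize arbitrary linear functions over the strategy sets. Our solver has no coordinates and requests responses only to nonnegative mixtures of earlier responses.

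**Potential-based methods.** Several ingredients come from optimization and learning. Homogeneous potentials go back to Karmarkar (1984), and log-determinant potentials with leverage scores to Vaidya (1996). Choosing leverage-dependent weights through an inner convex problem follows Lee and Sidford (2014). Bounding a step by the response at its endpoint is the be-the-leader argument (Kalai and Vempala, 2005). Expansion (2) underlies nonsymmetric determinantal point processes (Gartrell et al., 2019). Balduzzi et al. (2019) used the rank of the payoff matrix to describe the geometry of populations.

## 6. Conclusions and Discussions

For $d\ge7$ and $\varepsilon\le1/d$, the best worst-case iteration count of exact-oracle PSRO on rank-$d$ zero-sum games is $\Theta(d\log(1/\varepsilon))$, and the restricted payoff matrix suffices to attain it. Global information can still help greatly on individual games. The two approaches can be combined: since PE cannot increase when a population grows, running Algorithm 1 beside Global PSRO and pooling their strategies retains the guarantees of both.

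Our results count oracle calls and assume exact restricted payoffs and exact arithmetic. The constants are large and unoptimized, and we make no empirical claim. For constant $\varepsilon$, a factor of $\log d$ separates the upper and lower bounds. The method relies on skew-symmetry and does not cover general-sum games.

## Appendix A. Theoretical Analysis

### A.1 Proof of Theorem 3.2

Write each index as $i=na_i+b_i$ with $0\le b_i<n$. Define
$$
\phi(i,j)=(a_i-a_j)^3+\big(1-(a_i-a_j)^2\big)\operatorname{sgn}(b_i-b_j),
$$
$$
U(\pi_i,\pi_j)=2^{-(i+j)/n}\,12^{-(a_i+a_j)}\,\phi(i,j).
$$
This matrix is skew-symmetric.

**Step 1: Rank.** The matrices with entries $(a_i-a_j)^3$, $1-(a_i-a_j)^2$ and $\operatorname{sgn}(b_i-b_j)$ have ranks at most $4$, $3$ and $n$. Rank is submultiplicative under entrywise products and unchanged by positive row and column scalings. Hence $\operatorname{rank}U\le3n+4\le d$.

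**Step 2: Columns decrease below the diagonal.** Fix $j$. For $i>j$, put $p=a_i-a_j\ge0$. If $p=0$, then $\phi(i,j)=1$. If $p\ge1$, then $\phi(i,j)$ is nonincreasing in $b_i$ and lies in
$$[\,p^3-p^2+1,\ p^3+p^2-1\,].$$
In both cases, $\phi(i,j)\ge p^3-p^2+1\ge1$.

To compare consecutive blocks, note that
$$
12(p^3-p^2+1)-\big((p+1)^3+(p+1)^2-1\big)=11p^3-16p^2-5p+11 .
$$
This equals $11$ at $p=0$ and $1$ at $p=1$. It is positive for $p\ge2$ because $11p^3\ge22p^2$. Thus $12^{-a_i}\phi(i,j)$ is positive and nonincreasing over $i>j$. The factor $2^{-i/n}$ makes $U(\pi_i,\pi_j)$ strictly decreasing over $i>j$.

Since $\phi(j+1,j)=1$, all payoffs lie in $[-1,1]$. The last strategy beats every other strategy, so it is a pure NE.

**Step 3: Responses and PE.** Let $\sigma$ be supported on $\{\pi_0,\dots,\pi_k\}$. By Step 2, $U(\pi_i,\sigma)<U(\pi_{k+1},\sigma)$ for all $i>k+1$, which proves property 1. For $j\le k$, we have
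$$U(\pi_{k+1},\pi_j)\ge24^{-2(k+1)/n}=576^{-(k+1)/n},$$
which proves property 2.

Starting from $\pi_0$, the population after $k$ iterations lies in $\{\pi_0,\dots,\pi_k\}$. For $N$ sufficiently large, $\mathcal{PE}\le\varepsilon$ therefore requires $k+1\ge n\log(1/\varepsilon)/\log576$. Finally, $T_{\rm full}\ge1$ follows from the two-strategy game in which $\pi_0$ loses by one. $\square$

### A.2 Proof of Proposition 4.1

**Roadmap.** Lemma A.1 bounds the effect of reweighting active strategies. Lemma A.2 bounds the gain from adding two strategies and shows that it is stable under small changes of the weights. We then apply the lemmas to the two ways in which a round can end.

**Lemma A.1.** Let $\|u\|_H\le1/10$ and $\tilde q=q+Wu$. Then $\tilde q=q(1+\delta)$ with $\|\delta\|_\infty\le\|u\|_H$. Moreover, for every $\xi\in\mathbb R^m$,
$$
F(\tilde q,\xi-\ell)\ \ge\ \Psi(q)+2\langle g,u\rangle_H-\tfrac12\|u\|_H^2+\tfrac12\|\xi\|_2^2 .
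$$

*Proof.* Put $b=Ku$. Then $\delta=e^{-\ell/2}b$, so $|\delta_i|\le\|b\|_2\le\|u\|_H$.

We have $\tilde q^2e^{\xi-\ell}=s\,e^{2\log(1+\delta)+\xi}$. By (2), the log-determinant is convex in $\log s$, and its gradient at the current point is $\ell$. Therefore
$$
\begin{aligned}
F(\tilde q,\xi-\ell)&\ge\log\det(I+SM)+\ell^\top\big(2\log(1+\delta)+\xi\big)+\tfrac12\|\xi-\ell\|_2^2\\
&=\Psi(q)+2\ell^\top\log(1+\delta)+\tfrac12\|\xi\|_2^2 .
\end{aligned}
$$
For $|x|\le1/10$, we have $\log(1+x)\ge x-\frac59x^2$. Also, $\ell_ie^{-\ell_i}\le1/e$. Hence
$$
2\ell^\top\log(1+\delta)\ \ge\ 2h^\top b-\tfrac{10}9\sum_i\ell_ie^{-\ell_i}b_i^2\ \ge\ 2h^\top b-\tfrac12\|b\|_2^2 .
$$
The claim follows from (3). $\square$

For the next lemma, let $s$ be any positive vector, and form $S,K,H$ from it as before. Put
$$
Q_s=(S^{-1}+M)^{-1}=S^{1/2}(I-K)H^{-1}S^{1/2}.
$$
Its symmetric and skew-symmetric parts are
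$$
\tfrac12(Q_s+Q_s^\top)=S^{1/2}H^{-1}S^{1/2}=(S^{-1}+M^\top SM)^{-1},
\tag{8}
$$
$$
\tfrac12(Q_s-Q_s^\top)=-S^{1/2}KH^{-1}S^{1/2}.
\tag{9}
$$
Let $\pi,\beta$ be strategies with payoff vectors $r_\pi,r_\beta$ against the active list. Define
$$
\|r\|_s^2=r^\top Q_sr,
\qquad
A_s=U(\beta,\pi)+\tfrac12\big(r_\beta^\top Q_sr_\pi-r_\pi^\top Q_sr_\beta\big).
$$

**Lemma A.2.**

(a) Appending $\pi,\beta$ to $M$, and entries $s_\pi,s_\beta>0$ to $s$, multiplies $\det(I+SM)$ by at least
$$
1+s_\pi\|r_\pi\|_s^2+s_\beta\|r_\beta\|_s^2+s_\pi s_\beta A_s^2 .
$$

(b) If $\kappa^{-1}\le\tilde s_i/s_i\le\kappa$ for all $i$, where $1\le\kappa\le2$, then
$$
\|r_\pi\|_{\tilde s}^2\ge\kappa^{-1}\|r_\pi\|_s^2,
\qquad
|A_{\tilde s}-A_s|\le\|r_\pi\|_s\,\|r_\beta\|_{\tilde s}.
$$

*Proof.* (a) Let $R$ have rows $r_\pi^\top,r_\beta^\top$, and let $M_0$ be the payoff matrix of the pair $(\pi,\beta)$. The enlarged payoff matrix is
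$$\begin{pmatrix}M&-R^\top\\R&M_0\end{pmatrix}.$$
Put $Z=M_0+RQ_sR^\top$. By the Schur complement formula, the ratio of determinants is
$$
\det\big(I+\operatorname{diag}(s_\pi,s_\beta)Z\big)=1+s_\pi Z_{11}+s_\beta Z_{22}+s_\pi s_\beta\det Z .
$$
The diagonal entries of $Z$ are the two squared norms. By (8), its symmetric part $Z_{\rm sym}$ is positive semidefinite. Since $(Z_{21}-Z_{12})/2=A_s$, we get
$$\det Z=\det Z_{\rm sym}+A_s^2\ge A_s^2 .$$

(b) The first inequality follows from (8) and
$$\tilde S^{-1}+M^\top\tilde SM\preceq\kappa\,(S^{-1}+M^\top SM).$$

For the second, take $x=Q_sr$. Skew-symmetry of $M$ gives
$$x^\top S^{-1}x=x^\top(S^{-1}+M)x=\|r\|_s^2 .$$
The same calculation works for $Q_s^\top r$, so
$$
\|S^{-1/2}Q_sr\|_2=\|S^{-1/2}Q_s^\top r\|_2=\|r\|_s .
\tag{10}
$$
The resolvent identity gives
$$
Q_{\tilde s}-Q_s=Q_{\tilde s}(S^{-1}-\tilde S^{-1})Q_s=Q_s(S^{-1}-\tilde S^{-1})Q_{\tilde s}.
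$$
Here $S^{-1}-\tilde S^{-1}=\tilde S^{-1/2}\Theta S^{-1/2}$, where $\Theta$ is diagonal with entries $\sqrt{\tilde s_i/s_i}-\sqrt{s_i/\tilde s_i}\in[-1,1]$.

Apply the first factorization to $r_\beta^\top(Q_{\tilde s}-Q_s)r_\pi$ and the second to $r_\pi^\top(Q_{\tilde s}-Q_s)r_\beta$. By Cauchy–Schwarz and (10), each has absolute value at most $\|r_\pi\|_s\|r_\beta\|_{\tilde s}$. Half their difference is $A_{\tilde s}-A_s$. $\square$

We now prove the proposition. From here on, $s=q^2e^{-\ell}$ again.

**Step 1: Positivity.** Every change to the old active weights has the form $Wu$ with $\|u\|_H\le\alpha$. By Lemma A.1, these weights stay positive. The new weights $w$, $\lambda w$ and $1$ are positive as well.

**Step 2: The round ends in Phase I.** Condition (5) implies $\|g\|_H>c$. Thus $\mu>0$, and $\|v\|_H=c$ by continuity. Since $g=v-\mu Kv$, equation (3) gives $\langle g,v\rangle_H=c^2$. Lemma A.1 yields
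$$\Psi(q')\ge\Psi(q)+\tfrac32c^2 .$$

**Step 3: The cost of an exchange.** Suppose that the round ends in Phase II. The old weights become $\tilde q=q+Wu=q(1+\delta)$, where $u=-\lambda wz$ and $\|u\|_H=\lambda\alpha\le\alpha$. Because (5) fails,
$$
2\langle g,u\rangle_H-\tfrac12\|u\|_H^2\ \ge\ -2c\alpha-\tfrac12\alpha^2=-0.7\alpha^2 .
$$
Write the minimizer defining $\Psi(q')$ as $(\xi-\ell,\ y_\pi,\ y_\beta)$, and set
$$
\tilde s=s(1+\delta)^2e^{\xi},\qquad s_\pi=(\lambda w)^2e^{y_\pi},\qquad s_\beta=e^{y_\beta}.
$$
Lemma A.1 and Lemma A.2(a), the latter applied at $\tilde s$, give
$$
\Psi(q')-\Psi(q)\ \ge\ -0.7\alpha^2+\tfrac12\big(\|\xi\|_2^2+y_\pi^2+y_\beta^2\big)+\log(1+X),
\tag{11}
$$
where
$$
X=s_\pi\|r_\pi\|_{\tilde s}^2+s_\beta\|r_\beta\|_{\tilde s}^2+s_\pi s_\beta A_{\tilde s}^2\ \ge\ 0 .
$$

If $\|\xi\|_2^2+y_\pi^2+y_\beta^2\ge2\alpha^2$, the gain is at least $0.3\alpha^2\ge c^2$, and we are done. Otherwise, $|\xi_i|$, $|y_\pi|$ and $|y_\beta|$ are all at most $\sqrt2\,\alpha<0.03$, and
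$$
\big|\log(\tilde s_i/s_i)\big|\le\frac{2\alpha}{1-\alpha}+\sqrt2\,\alpha<0.07 .
$$
Lemma A.2(b) then applies with $\kappa=e^{0.07}$.

**Step 4: The gain from an exchange.** By (8), $\|r_\pi\|_s=\|z\|_H=\alpha/w$. By (9),
$$
wA_s=w\big(U(\beta,\pi)-r_\beta^\top Wz\big)=U(\beta,D).
$$
There are three cases.

- If $\lambda=1$, then
$$X\ge s_\pi\|r_\pi\|_{\tilde s}^2\ge e^{-0.03}e^{-0.07}\alpha^2\ge0.9\alpha^2 .$$
- If $\lambda<1$ and $\|r_\beta\|_{\tilde s}\ge1$, then $X\ge e^{-0.03}\ge0.9$.
- If $\lambda<1$ and $\|r_\beta\|_{\tilde s}<1$, then $\lambda wA_s=1$ by (6). Lemma A.2(b) gives $\lambda wA_{\tilde s}\ge1-\alpha$, so
$$X\ge e^{-0.06}(1-\alpha)^2\ge0.9 .$$

In every case, $\log(1+X)\ge\log(1+0.9\alpha^2)\ge0.8\alpha^2$. By (11), the gain is at least $0.1\alpha^2\ge c^2$. $\square$

### A.3 Proof of Proposition 4.2

**Phase I.** If (5) holds, then $\mu>0$, $\|v\|_H=c$ and $\mu Kv=v-g$. Hence
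$$
U(\pi,Wv)=r_\pi^\top S^{1/2}Kv=\langle z,Kv\rangle_H
\le\frac{c\|z\|_H-\langle g,z\rangle_H}{\mu}<0 .
$$
Since $\pi$ is the oracle's response to $q'=q+Wv$,
$$
f(q')\le U(\pi,q)+U(\pi,Wv)+\tau|q'|\le f(q)+\tau|q'| .
$$

**Phase II.** Since $\beta$ is the response to $q+D$,
$$
f(q+D)\le f(q)+U(\beta,D)+\tau|q+D| .
$$
Write $q+\lambda D=(1-\lambda)q+\lambda(q+D)$. By convexity,
$$
f(q+\lambda D)\le f(q)+\lambda U(\beta,D)+\tau\lambda|q+D|\le f(q)+1+\tau|q'| .
$$
Adding the unit weight on $\beta$ raises $f$ by at most one more. $\square$

### A.4 Proof of Theorem 4.3

**Step 1: An upper bound on the objective.** Suppose that the $\eta$-approximate rank is at most $d$. Let $K_0=\operatorname{diag}(q)M\operatorname{diag}(q)$, with singular values $\nu_1\ge\nu_2\ge\cdots$. Taking $y=0$ in (1) and using skew-symmetry gives
$$
\Psi(q)\le\log\det(I+K_0)=\tfrac12\sum_j\log(1+\nu_j^2).
$$
We have $\nu_1\le\|K_0\|_F\le|q|^2$. Selecting or repeating strategies cannot increase rank, so $K_0$ is within Frobenius distance $\eta|q|^2$ of a matrix of rank at most $d$. The Eckart–Young theorem gives $\sum_{j>d}\nu_j^2\le\eta^2|q|^4$. Therefore
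$$
\Psi(q)\le\tfrac d2\log(1+|q|^4)+\tfrac12\eta^2|q|^4 .
\tag{12}
$$

**Step 2: Summing over rounds.** Initially, $\Psi(q_0)=0$ and $f(q_0)\le1$. Propositions 4.1 and 4.2 give
$$
\Psi(q_t)\ge c^2t,\qquad f(q_t)\le1+2t+\tau\sum_{j=1}^t|q_j| .
\tag{13}
$$
When $\eta=\tau=0$, (12) and (13) imply $|q_t|^4\ge e^{2c^2t/d}-1$. This proves (7).

**Step 3: The total weight becomes large.** If the solver stops within $T$ rounds, its mixture has exploitability at most $\tau$, and we are done. Otherwise, take $\eta=(\varepsilon/3T)^2$ and suppose that $|q_T|<3T/\varepsilon$. Then
$$
c^2T\le\tfrac d2\log\big(1+(3T/\varepsilon)^4\big)+\tfrac12\le3d\log(3T/\varepsilon).
$$
Put $\Lambda=\log(2d/\varepsilon)\ge\log2$. For $C\ge2$, we have $Cd\Lambda\le T\le2Cd\Lambda$, and so $3T/\varepsilon\le3Ce^{2\Lambda}$. It follows that
$$
c^2C\le6+\frac{3\log(3C)}{\log2}.
$$
This is false for a sufficiently large absolute constant $C$. Hence $|q_T|\ge3T/\varepsilon$.

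**Step 4: The output.** Let $t\le T$ maximize $|q_t|$. By (13),
$$
f\big(q_t/|q_t|\big)\le\frac{1+2T}{|q_t|}+\tau T\le\varepsilon+\tau T .
$$
This mixture is supported on the population obtained within $2T$ iterations. $\square$

### A.5 Proofs of Corollaries 4.4 and 4.5

**Corollary 4.4.** For $d\ge7$ and $\varepsilon\le1/d$, we have $\log(2d/\varepsilon)\le3\log(1/\varepsilon)$. Theorem 4.3 therefore gives $T_{\rm RGB}=O(d\log(1/\varepsilon))$. In Theorem 3.2, $n\ge d/9$, and $\max\{1,x-1\}\ge x/2$ for every $x$. Thus $T_{\rm full}=\Omega(d\log(1/\varepsilon))$. The claim follows from $T_{\rm full}\le T_{\rm RGB}$. $\square$

**Corollary 4.5, part 1.** In a perfect-recall game, the expected payoff is bilinear in the players' realization plans, which have one coordinate per sequence (von Stengel, 1996). The normal-form matrix therefore has rank at most $L$. Apply the symmetrization of Section 2.3 and Theorem 4.3.

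**Corollary 4.5, part 2.** Symmetrization at most doubles $d$ and $B$, so assume that the game is symmetric. The quantity $B\cdot\mathcal{PE}$ is the value of the integer matrix game $BU$ with rows $\Pi$ and columns $\Pi^r$.

By Shapley and Snow (1950), a nonzero value of a matrix game equals
$$\frac{\det J}{\mathbf 1^\top\operatorname{adj}(J)\,\mathbf 1}$$
for some nonsingular square submatrix $J$. Here $J$ has order $k\le d$ and $|\det J|\ge1$. The denominator has absolute value at most $k^2(k-1)!\,B^{k-1}$. A positive PE is therefore at least $(dB)^{-(d+1)}$.

Applying Theorem 4.3 with $\varepsilon=\frac12(dB)^{-(d+1)}$ forces $\mathcal{PE}=0$ within $O(d^2\log(2dB))$ iterations. $\square$
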